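# AUCTION METHODS FOR NETWORK FLOW PROBLEMS WITHOUT A COST FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single commodity network equilibrium problems with prices in $[0,1]$, in which the flow of each arc is an arbitrary real-valued function of its two end prices, nondecreasing in the first and nonincreasing in the second. Convex arc costs correspond to the case where only the price difference matters. We give a deterministic auction method that satisfies $\epsilon$-complementary slackness and conserves flow exactly at every node whose price is interior. With $N$ nodes, $A$ arcs, and $L=\log_2(A/\epsilon)$, it takes $O(N^2AL\log(NL))$ arithmetic operations and function evaluations. The bound is independent of the arc functions and the supplies, and it requires no continuity. The method replaces $\epsilon$-scaling by an adaptive choice of price increments and uses $O(NL)$ phases. We also show that the factor $N$ in the number of phases is inherent. For deterministic methods that evaluate the arc functions in batches of $16N^6$ points, on networks with $A\le N^2$ and for sufficiently small $\epsilon$, the optimal number of batches is $\Theta(N\log(1/\epsilon)/\log N)$.

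## 1. INTRODUCTION

We are given a directed graph with $N\ge2$ nodes and $A$ arcs. Parallel arcs are allowed, while loops and isolated nodes are not. Node $i$ has a real supply $s_i$ and a *price* $p_i\in[0,1]$. Each arc $a=(i,j)$ has a *law*
$$\phi_a:[0,1]^2\to\Re,$$
which specifies its flow $x_a$ in terms of $(p_i,p_j)$. Our only assumption is that *each law is nondecreasing in its first argument and nonincreasing in its second*. An argument outside $[0,1]$ is understood to be replaced by the nearest point of $[0,1]$. The *surplus* of node $i$ is
$$g_i=s_i+\sum_{a\text{ enters }i}x_a-\sum_{a\text{ leaves }i}x_a .$$
We require flow to be conserved unless a price has reached an end of its range:
$$g_i>0\ \Rightarrow\ p_i=1,\qquad\qquad g_i<0\ \Rightarrow\ p_i=0. \tag{1}$$
Any bounded price range can be rescaled to $[0,1]$. A node whose price affects no law acts as a ground, with unrestricted surplus.

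Since the laws may jump, we replace the equation $x_a=\phi_a(p_i,p_j)$ by the *$\epsilon$-complementary slackness* ($\epsilon$-CS) conditions
$$\phi_a(p_i-\epsilon,\,p_j+\epsilon)\ \le\ x_a\ \le\ \phi_a(p_i+\epsilon,\,p_j-\epsilon),\qquad\forall\ a=(i,j). \tag{2}$$
A pair $(x,p)$ that satisfies (1) and (2) is called an *$\epsilon$-equilibrium*.

Suppose that arc $a$ has a convex cost with real-valued conjugate $q_a$, and let $\phi_a(p_i,p_j)$ be the right derivative of $q_a$ at $p_i-p_j$. Then (2) implies the $2\epsilon$-CS conditions of Bertsekas, Polymenakos, and Tseng [BPT98]. Their $\epsilon$-relaxation method reduces the tolerance from $\epsilon^0$ to $\epsilon$ in $O(N^3\log(\epsilon^0/\epsilon))$ operations, and the method of Karzanov and McCormick [KaM97] takes $O(NA\log N\log(\epsilon^0/\epsilon))$. These bounds do not involve the cost functions, so ill-conditioning cannot affect them. The iterations of $\epsilon$-relaxation need not even improve a cost. This suggests asking whether a guarantee of the same kind holds when there is no cost function at all.

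Laws that are not functions of the price difference are common. They describe thermal and other nonlinear networks [BiK66], [Por69], [Rhe70], assignment markets with income effects [DeG85], and, when they take just two values, a capacitated form of the equilibrium flow problem of [GSV22]. Relaxation methods and ascending auctions are the classical tools for these models, but they can be arbitrarily slow (see [AJM10]). For matching markets with piecewise linear utilities, [ABR19] gives a method that is polynomial in the reciprocal of the accuracy.

The closest earlier work is recent. If the laws are Lipschitz with constant $\Lambda$, then moving from $p$ to the projection of $p+g/(A\Lambda)$ on the unit cube is nonexpansive in the $\ell_1$ norm. Approximate fixed points of such maps can be found with polynomially many queries [HLS26], and now also in polynomial time [Fix26], [FaK26b]. This yields surpluses of size $\delta$ in time polynomial in the network size and $\log(\Lambda/\delta)$. Bounded laws with jumps can first be smoothed, at the price of a dependence on their magnitude. Polynomial solvability in this data-dependent sense is therefore not new. Fan and Kim [FaK26a] also solved the switching game ARRIVAL, a special case of our problem, with $O(n^5)$ arithmetic operations on $n$ vertices.

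We prove the following, with $L=\log_2(A/\epsilon)$.

(a) An $\epsilon$-equilibrium can be found with $O(N^2AL\log(NL))$ operations, counting an evaluation of a law as one operation (Prop. 8). The bound is the same for all laws and supplies, and (1) holds exactly. Up to logarithmic factors, it equals the bound of [BPT98] when $A=O(N)$, and it is $N$ times the bound of [KaM97] in general.

(b) A deterministic method that evaluates the laws in batches of size $Q$ needs $\Omega(N\log(1/\epsilon)/\log(2Q+1))$ batches when $\epsilon$ is small relative to $N$ and $Q$ (Prop. 9). A variant of our method attains this bound for $Q=16N^6$ and $A\le N^2$ (Prop. 10). Thus the $O(\log(1/\epsilon))$ phases of convex cost $\epsilon$-scaling have no analog here.

(c) As special cases, the bound of (a) holds for approximately stable assignments with arbitrary bounded utility frontiers, and ARRIVAL can be solved with $O(n^4\log n)$ arithmetic operations (Props. 11 and 12).

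The lower bound concerns batches, and we do not know whether the total operation count in (a) is optimal. We make no claim for networks with gains, or about the distance from an $\epsilon$-equilibrium to an exact one.

Ordinary $\epsilon$-scaling works because the prices from one phase are within $O(N)$ increments of those from the next. This fails for general laws, since a small error at one node can cause a large error at its neighbor. We use a weaker property. Suppose that each node raises its price along its own list of intervals, of unequal lengths. We show that either the auction ends at the desired solution, or *at least one* node ends in a long interval that contains its desired price. We cannot tell which node this is, so all nodes shorten their increments where they stopped, and the auction is repeated.

Several ingredients are borrowed. Push lists, price rises, and path extensions come from [Ber92] and [BPT98]. Augmentation along paths and cycles with dynamic trees follows [GoT90] and [DeM10]. The reweighting in Section 4 is the multiplicative update of [LiW94] and [Cla95]. The plan of solving a simplified model and restoring detail in selected places also appears in [FaK26a], where the simplified model averages the routing rules.

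Section 2 sets up the framework and proves a comparison result. Section 3 gives the auction for fixed price increments, and Section 4 shows how to adapt the increments. Section 5 contains the lower bound, and Section 6 treats the two special cases.

## 2. THE ALGORITHMIC FRAMEWORK

We assume, without loss of generality, that $1/\epsilon$ is an integer no less than 2. We identify the arcs with the numbers $0,\dots,A-1$ and set $M=A/\epsilon$. Prices are represented by integer *levels* $t\in\{0,\dots,M\}$. Arc $a$ reads level $t$ as the price
$$\pi_a(t)=\epsilon\left\lfloor\frac{t+a}{A}\right\rfloor\in[0,1],$$
and we write
$$\psi_a(t,t')=\phi_a\big(\pi_a(t),\pi_a(t')\big).$$
An interval $[t,t+1]$ between consecutive levels is called a *step*. For each step, exactly one arc $a$ has $\pi_a(t)\ne\pi_a(t+1)$, and we call it the *owner* of the step. This staggering of the arcs is what will make our bounds independent of the laws.

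A *rung* is an interval $[\ell,u]$ of one of three kinds:

- the *bottom* rung $[0,0]$;
- the *top* rung $[M,M]$;
- an *ordinary* rung, whose endpoints are levels with $\ell<u$.

A rung is *long* if $u-\ell\ge2$. A *ladder* consists of the bottom rung, then a sequence of consecutive ordinary rungs that covers $[0,M]$, and then the top rung.

A *state* consists of a rung $[\ell_i,u_i]$ for each node $i$ and a flow vector $x$ such that
$$\psi_a(\ell_i,u_j)\ \le\ x_a\ \le\ \psi_a(u_i,\ell_j),\qquad\forall\ a=(i,j). \tag{3}$$
A state is *balanced* if positive surpluses occur only at nodes on the top rung, and negative surpluses only at nodes on the bottom rung.

**Proposition 1:** If a balanced state has no long rung, then its flow vector and the prices $p_i=\ell_i/M$ form an $\epsilon$-equilibrium.

**Proof:** Condition (1) is immediate. Since $u_i\le\ell_i+1$ and $0\le a<A$, we have
$$p_i-\epsilon\le\pi_a(\ell_i)\le\pi_a(u_i)\le p_i+\epsilon .$$
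Thus (2) follows from (3) and the monotonicity of the laws. **Q.E.D.**

For a set of nodes $S$ and two vectors of levels $v$ and $w$, define
$$G_S(v,w)=\sum_{i\in S}s_i+\sum_{\substack{a=(j,i)\\ i\in S,\ j\notin S}}\psi_a(w_j,v_i)-\sum_{\substack{a=(i,j)\\ i\in S,\ j\notin S}}\psi_a(v_i,w_j).$$
This is the total surplus of $S$ when its nodes are at the levels $v$ and the other nodes are at the levels $w$. It is nonincreasing in $v$ and nondecreasing in $w$. By (3), every state satisfies
$$G_S(u,\ell)\ \le\ \sum_{i\in S}g_i\ \le\ G_S(\ell,u). \tag{4}$$
We say that a state is *forced* if $G_S(\ell,u)>0$ for every nonempty set $S$ that contains no node on the bottom rung.

A rung $[\ell,u]$ is *higher* than a rung $[\ell',u']$ if they are different and $\ell\ge u'$. In this case the first is not the bottom rung and the second is not the top rung. Two rungs are *compatible* if one is higher than the other, or if they are equal and not long.

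**Proposition 2:** Let $X=(x,\ell,u)$ and $X'=(x',\ell',u')$ be balanced states whose rungs are compatible at every node. If $X$ is forced, then no node has a higher rung in $X$ than in $X'$.

**Proof:** Let $S_0$ be the set of nodes with a higher rung in $X$, and suppose that it is nonempty. Call a node *tied* if its rung is the same step in both states. By compatibility, a node $j\notin S_0$ that is not tied has $u_j\le\ell'_j$.

Starting with $S=S_0$, repeatedly add to $S$ a tied node whose step is owned by an arc joining that node to a node already in $S$. Stop when there is no such node. Let $a$ be an arc, of either direction, between some $i\in S$ and some $j\notin S$. We claim that
$$\pi_a(\ell_i)\ge\pi_a(u'_i),\qquad\qquad\pi_a(u_j)\le\pi_a(\ell'_j). \tag{5}$$

The first inequality is clear if $i\in S_0$. Otherwise $i$ is tied, and the owner of its step has both ends in $S$. The owner is therefore not $a$, and equality holds. The second inequality is clear if $j$ is not tied. If $j$ is tied, then $a$ does not own its step, since $j$ was not added to $S$. Again equality holds.

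Applying (5) to each arc in the definition of $G_S$, we obtain
$$G_S(\ell,u)\le G_S(u',\ell').$$
No node of $S$ is on the bottom rung in $X$, so the left side is positive. No node of $S$ is on the top rung in $X'$, so all these nodes have nonpositive surplus in $X'$. By (4), the right side is nonpositive, a contradiction. **Q.E.D.**

## 3. THE AUCTION METHOD FOR FIXED LADDERS

In this section each node has a given ladder with at most $K$ rungs. We construct a state that is balanced and forced.

The method starts with all nodes on the bottom rung and with $x_a=\psi_a(0,0)$. The *target* of arc $a=(i,j)$ is $\psi_a(u_i,u_j)$, and its *margin* is the distance from $x_a$ to the target. If $x_a$ is below the target, the arc is in the *push list* of $i$, and it leads from $i$ to $j$. If $x_a$ is above the target, the arc is in the push list of $j$, and it leads from $j$ to $i$. Otherwise the arc is *tight* and is in no push list. To *push* $\delta$ units along an arc is to move its flow by $\delta$ towards the target.

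A *source* is a node with positive surplus that is not on the top rung. A *sink* is a node that has negative surplus or is on the top rung.

**Typical Iteration of the Auction Method**

**Step 1:** If there is no source, terminate. Otherwise, start a path at some source.

**Step 2 (Extend Path):** Let $i$ be the last node of the path. If $i$ is a sink, go to Step 3. If it is not a sink and its push list is empty, go to Step 5. Otherwise, follow an arc of its push list. If this closes a cycle, go to Step 4; if not, repeat Step 2.

**Step 3 (Path Augmentation):** Push $\delta$ units along every arc of the path. Here $\delta$ is the least of the margins on the path, the surplus of the source, and, if $g_i<0$, the deficit $-g_i$. End the iteration.

**Step 4 (Cycle Augmentation):** Push along every arc of the cycle an amount equal to the least margin on the cycle. End the iteration.

**Step 5 (Price Rise):** Move $i$ to the next rung of its ladder, leaving all flows unchanged. End the iteration.

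Step 4 is needed because, in contrast with the convex cost case, the push list arcs may form cycles. Our proofs allow it to be applied to any cycle of push list arcs. We note two properties of the method.

1. Condition (3) is preserved. The target of an arc lies between its two bounds, so an augmentation causes no violation. Just before a price rise at $i$, the push list of $i$ is empty. Hence $x_a\ge\psi_a(u_i,u_j)$ for each arc $a=(i,j)$, and $x_a\le\psi_a(u_j,u_i)$ for each arc $a=(j,i)$. The old $u_i$ is the new $\ell_i$, so these are the new bounds involving $\ell_i$. The bounds involving $u_i$ can only become weaker.

2. A nonnegative surplus stays nonnegative, and a node that is not a source never becomes one. Since prices do not rise at sinks, a node that has left the bottom rung has nonnegative surplus.

**Proposition 3:** The method terminates in a balanced state, after at most $NK$ price rises and $2AK+N$ augmentations.

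**Proof:** Each node has fewer than $K$ price rises. All arcs are tight initially, and a tight arc remains tight until a price rise occurs at one of its ends. Thus each arc becomes tight through an augmentation at most $2K$ times. An augmentation that makes no arc tight brings a nonzero surplus to zero, at a node that is not on the top rung. By property 2, this happens at most once per node.

At termination there is no source, and by property 2 every node with negative surplus is on the bottom rung. **Q.E.D.**

**Proposition 4:** The terminal state is forced.

**Proof:** Let $(\ell,u)$ be the terminal rungs, and let $S$ be a nonempty set with no node on the bottom rung. Consider the last price rise at a node of $S$. Let $\hat x$, $\hat g$, and $\hat u$ be the flows, surpluses, and upper levels just after it. At this time the nodes of $S$ are on their terminal rungs, and $\hat u\le u$. Therefore
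$$G_S(\ell,u)\ \ge\ G_S(\ell,\hat u)=\sum_{i\in S}\hat g_i+\sum_{\substack{a=(j,i)\\ i\in S,\ j\notin S}}\big(\psi_a(\hat u_j,\ell_i)-\hat x_a\big)+\sum_{\substack{a=(i,j)\\ i\in S,\ j\notin S}}\big(\hat x_a-\psi_a(\ell_i,\hat u_j)\big). \tag{6}$$
All terms on the right are nonnegative, by properties 1 and 2. It remains to find a positive one.

The price rise took place at the end of a path of push list arcs that starts at a source. If the source is in $S$, its surplus is a positive term. Otherwise, some arc $a$ of the path leads from a node $j\notin S$ to a node $i\in S$. Let $\bar u_i$ be the upper level of $i$ just before the rise. Then $\bar u_i\ge\ell_i$, with equality if $i$ is the node that rose. Since $a$ was in the push list of $j$, we have
$$\hat x_a<\psi_a(\hat u_j,\bar u_i)\le\psi_a(\hat u_j,\ell_i)\qquad\text{if }a=(j,i),$$
$$\hat x_a>\psi_a(\bar u_i,\hat u_j)\ge\psi_a(\ell_i,\hat u_j)\qquad\text{if }a=(i,j).$$
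In either case the term of $a$ in (6) is positive. **Q.E.D.**

### Complexity Analysis

We count each of the following as one operation:

(a) an evaluation of a law;

(b) an addition, subtraction, or comparison of real numbers;

(c) an arithmetic operation on integers of polynomial length, including division with remainder.

We use the dynamic trees of Sleator and Tarjan [SlT83], which store a rooted forest with a real number on each arc. They support five operations in $O(\log N)$ amortized time: finding a root, linking a root to a node of another tree, cutting an arc, finding the least number on the path from a node to its root, and adding a constant along that path.

**Proposition 5:** The auction method can be implemented with $O(AK\log N)$ operations.

**Proof:** We maintain a forest in which each nonroot node is joined to its parent by an arc of its push list, and every sink is a root. The numbers stored are the margins. The flow of an arc is recovered from its margin when the arc is cut. Select a source, find its root $r$, and proceed as follows.

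- If $r$ is a sink, perform Step 3 on the tree path.
- If $r$ is not a sink and has an empty push list, cut the arcs from its children and perform Step 5. Then recompute the targets and push list memberships of the arcs incident to $r$.
- Otherwise, take an arc in the push list of $r$, leading to some $j$. If $j$ is in another tree, link $r$ to $j$. If not, perform Step 4 on the cycle formed by this arc and the tree path from $j$ to $r$.

After an augmentation, cut the forest arcs that have become tight. A node becomes a sink only through a price rise, which occurs at a root, so the required form of the forest is preserved.

Arcs become tight through augmentations at most $2AK$ times. Price rises account for at most $2AK$ further cuts and at most $2AK$ target computations. The number of links exceeds the number of cuts by less than $N$. Together with Prop. 3 and $N\le2A$, this gives $O(AK)$ tree operations and $O(AK)$ other operations. **Q.E.D.**

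## 4. THE ADAPTIVE SCALING METHOD

Suppose that the auction method were run with the finest ladders, whose ordinary rungs are all the $M$ steps. We denote its terminal state by $X^*$ and call its rungs the *reference rungs*. By Prop. 1, $X^*$ yields an $\epsilon$-equilibrium.

Two rungs that are not long are always compatible. Hence, by Props. 2 and 4, the reference rungs are the lowest ones among all balanced states without long rungs. In particular, they do not depend on the choices made in the run. Computing them directly can take a number of operations proportional to $M$. The next result lets us find them with much shorter ladders.

**Proposition 6:** Let $X$ be a terminal state of the auction method for arbitrary ladders. Then either all rungs of $X$ are the reference rungs, or there is a node whose reference rung is a step and whose rung in $X$ is long and contains this step.

**Proof:** The bottom and top rungs are compatible with every rung. A step is compatible with every rung except the long rungs that contain it. Thus, if the second alternative fails, $X$ and $X^*$ are compatible at every node. Both states are balanced and forced. Applying Prop. 2 in both orders, we see that their rungs coincide. **Q.E.D.**

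The method has an integer parameter $B\ge2$. Each node $i$ keeps a positive weight for each of the $M$ steps, initially equal to 1. The weight of an interval is the sum of the weights of its steps, and $W_i$ denotes the total weight at node $i$.

**Typical Phase of the Adaptive Scaling Method**

**Step 1 (Build Ladders):** For each node $i$, construct the ordinary rungs from left to right. Each is the longest interval that starts at the current level and has weight at most $W_i/(2NB)$. If the next step alone exceeds this weight, use that step as the rung.

**Step 2 (Auction):** Run the auction method with these ladders, starting from the bottom rungs. If no terminal rung is long, terminate.

**Step 3 (Reweight):** At each node whose terminal rung is long, multiply by $B$ the weights of all steps in that rung.

Any two consecutive ordinary rungs have combined weight greater than $W_i/(2NB)$. Hence a ladder has fewer than $4NB$ ordinary rungs, and
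$$K\le4NB+1. \tag{7}$$

**Proposition 7:** The method terminates within $4N\log_BM+1$ phases. Its final state has the reference rungs and yields an $\epsilon$-equilibrium.

**Proof:** Let $I$ be the set of nodes whose reference rung is a step. For $i\in I$, let $w_i^*$ be the current weight of that step at node $i$, and define
$$\Phi=\prod_{i\in I}\frac{w^*_i}{W_i}.$$
Initially $\Phi\ge M^{-N}$, and at all times $\Phi\le1$.

Consider a phase that reaches Step 3. Some terminal rung is long, so the second alternative of Prop. 6 holds. Thus at least one $w_i^*$ is multiplied by $B$, and none decreases. A long rung has weight at most $W_i/(2NB)$, so each $W_i$ grows by a factor of at most $1+1/(2N)$. It follows that $\Phi$ is multiplied by at least
$$B\left(1+\frac1{2N}\right)^{-N}\ \ge\ Be^{-1/2}\ \ge\ B^{1/4},$$
where the last inequality uses $2^{3/4}>e^{1/2}$. There are therefore at most $4N\log_BM$ such phases.

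The final state has no long rung, so the remaining assertions follow from Props. 6 and 1. **Q.E.D.**

### Complexity Analysis

**Proposition 8:** For arbitrary real supplies and arbitrary laws with the monotonicity assumed in Section 1, the adaptive scaling method with $B=2$ finds an $\epsilon$-equilibrium with
$$O\big(N^2AL\log(NL)\big)$$
operations, where $L=\log_2(A/\epsilon)$. If the supplies and the values of the laws are integers, the flows obtained are integers.

**Proof:** By Prop. 7, there are $R=O(NL)$ phases. By (7) and Prop. 5, each auction takes $O(NA\log N)$ operations.

The weights of a node are constant on each of $O(R)$ intervals. We keep these intervals in a balanced search tree, with subtree sums and deferred multipliers. Reweighting a rung then takes $O(\log R)$ operations. So does finding the end of a rung in Step 1, by a search on prefix sums followed by one division. The weights are integers with $O(NL)$ bits. Thus Steps 1 and 3 take $O(N^2\log R)$ operations per phase. Since $N\le2A$, the bound follows.

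Flows are obtained from supplies and values of the laws by additions and subtractions only, which proves the last assertion. **Q.E.D.**

When the supplies are rational and the laws have rational values computable in polynomial time, the method also runs in polynomial time in the bit model. Indeed, each flow is an integer combination of polynomially many such numbers, and its magnitude is bounded by (3).

## 5. A LOWER BOUND ON THE NUMBER OF PHASES

For convex costs, $\epsilon$-scaling uses $O(\log(1/\epsilon))$ phases, and within a phase each price moves through a range of only $O(N)$ times the current tolerance. Our method also consults a small table of values in each phase, but it has $N$ times as many phases. We now show that, apart from a logarithmic factor, this is unavoidable.

A *batch* is a set of at most $Q$ evaluations of laws, all chosen before any of their values is seen. We allow unlimited computation between batches.

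**Proposition 9:** Let $N\ge2$, $Q\ge1$, and $\log_2(1/\epsilon)\ge32N\log_2(NQ)$. Any deterministic method that finds an $\epsilon$-equilibrium needs, in the worst case, more than $(N-1)T$ batches, where
$$T=\left\lfloor\frac{\log_2(1/\epsilon)}{3\log_2(2Q+1)}\right\rfloor .$$
This holds even if the graph is a path, the supplies are zero, and the laws take only the values $\pm1$.

**Proof:** Let $n=N-1$. The nodes are $0,\dots,n$. For $k=1,\dots,n$, arc $k$ goes from node $k$ to node $k-1$ and has the law
$$\phi_k(\alpha,\beta)=\begin{cases}+1&\text{if }\alpha\ge h_k(\beta),\\-1&\text{otherwise,}\end{cases}$$
where $h_k:[0,1]\to[1/4,3/4]$ is nondecreasing.

We first show that all flows are zero in an $\epsilon$-equilibrium. Proceeding from $k=n$ downwards, we may assume that $g_k=-x_k$. If $x_k>0$, then (1) gives $p_k=0$, and (2) gives $x_k\le-1$, a contradiction. The case $x_k<0$ is symmetric. With $x_k=0$, condition (2) yields
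$$h_k(p_{k-1}-\epsilon)-\epsilon\ \le\ p_k\ \le\ h_k(p_{k-1}+\epsilon)+\epsilon. \tag{8}$$

The functions $h_k$ are defined from open intervals
$$(1/4,3/4)=J_1\supset J_2\supset\dots\supset J_n,\qquad\qquad I_k\subset J_k,$$
and points $y_k\in I_k$. For $k<n$, the point $y_k$ is the midpoint of $I_k$. We set $h_1\equiv y_1$ and
$$h_{k+1}(\beta)=\begin{cases}\min\{\max\{\beta,1/4\},3/4\}&\text{if }\beta\notin J_k,\\ \inf J_k&\text{if }\beta\in J_k\text{ lies to the left of }I_k,\\ y_{k+1}&\text{if }\beta\in I_k,\\ \sup J_k&\text{if }\beta\in J_k\text{ lies to the right of }I_k.\end{cases}$$
These functions are nondecreasing. If each $I_k$ is longer than $4\epsilon$, then (8) and induction give
$$|p_k-y_k|\le\epsilon,\qquad k=1,\dots,n. \tag{9}$$

We choose the intervals while the method runs. Divide the first $nT$ batches into $n$ epochs of $T$ batches each, adding empty batches if the method stops early. A batch involves at most $2Q$ numbers as arguments.

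In epoch $k$ we keep a *current interval*, initially $J_k$. When a batch is submitted, we replace the current interval by a longest open subinterval that contains none of the arguments of the batch. At the end of the epoch, the current interval becomes $I_k$. If $k<n$, we then take $J_{k+1}$ to be a longest open subinterval of $J_k$ that contains no argument used in this epoch. By induction, $J_k$ contains no argument used before epoch $k$.

Every evaluation $\phi_m(\alpha,\beta)$ requested in epoch $k$ can be answered in a way that agrees with all later choices:

- If $m<k$, the function $h_m$ is already fixed.
- If $m=k$, the only unknown is $y_k$. It will lie in the current interval, which does not contain $\alpha$, so its comparison with $\alpha$ is determined.
- If $m=k+1$, then $\beta$ is outside the current interval. We therefore know on which side of $I_k$ it lies, and hence the value $h_{k+1}(\beta)$.
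- If $m>k+1$, then $\beta$ will not belong to $J_{m-1}\subset J_{k+1}$, so the first case in the definition of $h_m$ applies.

It remains to estimate the lengths. We have $|J_{k+1}|\ge|J_k|/(2QT+1)$ and $|I_k|\ge|J_k|/(2Q+1)^T$. The definition of $T$ gives $(2Q+1)^T\le\epsilon^{-1/3}$. Write $\lambda=\log_2(1/\epsilon)=cN\log_2(NQ)$, where $c\ge32$. Then
$$3N\log_2(2QT+1)\ \le\ 3N\log_2(3Q\lambda)\ \le\ 3(5+\log_2c)\,N\log_2(NQ)\ \le\ \lambda,$$
so $(2QT+1)^N\le\epsilon^{-1/3}$. Consequently $|I_k|\ge\epsilon^{2/3}/2>4\epsilon$ for all $k$.

After $nT$ batches, every choice of $y_n\in I_n$ is consistent with the answers. By (9), no single output is correct for all these choices. **Q.E.D.**

**Proposition 10:** Let $Q=16N^6$ and $\log_2(1/\epsilon)\ge32N\log_2(NQ)$. For networks with $N$ nodes and at most $N^2$ arcs, the optimal worst-case number of batches for a deterministic method is
$$\Theta\left(\frac{N\log(1/\epsilon)}{\log N}\right).$$

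**Proof:** The lower bound is Prop. 9. For the upper bound, use the adaptive scaling method with $B=N$. The ladders are known at the start of each phase, and each has at most $4N^2$ distinct endpoints. The auction evaluates $\psi_a$ only at pairs of endpoints. Thus one batch of at most $16N^4A\le Q$ evaluations suffices for the phase. By Prop. 7, there are at most $4N\log_N(A/\epsilon)+1$ phases. **Q.E.D.**

## 6. TWO SPECIAL CASES

We first return to the assignment problem, for which the auction method was introduced [Ber79], and allow nonlinear utilities as in [DeG85]. There are $N$ persons and objects in total, and $A$ admissible pairs. For each pair $(i,j)$ we can test membership in a set $F_{ij}\subset[0,1-\epsilon)^2$ of payoffs that the pair can achieve. We assume only that lowering the payoffs of a point of $F_{ij}$, while keeping them nonnegative, gives a point of $F_{ij}$. Below, payoffs outside $[0,1]$ are replaced by the nearest point of $[0,1]$.

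**Proposition 11:** With $O(N^2AL\log(NL))$ operations and membership tests, we can find a matching and payoffs $\alpha_i,\beta_j\in[0,1]$ such that:

(a) unmatched persons and objects have payoff zero;

(b) $(\alpha_i-\epsilon,\beta_j-\epsilon)\in F_{ij}$ for every matched pair;

(c) $(\alpha_i+\epsilon,\beta_j+\epsilon)\notin F_{ij}$ for every admissible pair.

**Proof:** Give each person supply 1 and each object supply $-1$. Let the law of arc $(i,j)$ be 2 if $(1-p_i,p_j)\in F_{ij}$, and 0 otherwise. Compute an $\epsilon$-equilibrium with integer flows, and set $\alpha_i=1-p_i$ and $\beta_j=p_j$.

By (2), a person with price 0 and an object with price 1 have no incident flow. By (1), every node therefore has total incident flow at most 1, with equality if its payoff is positive. So the flow is a matching, and (a) holds. The upper bound in (2) gives (b). The lower bound in (2), together with $x_{ij}<2$, gives (c). **Q.E.D.**

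In ARRIVAL [DGK17], each of $n$ vertices has a first and a second outgoing arc. A token starts at an origin and leaves each vertex by its two arcs in alternation, beginning with the first. We must decide whether it reaches a given destination.

We regard the destination as a terminal, and we merge all vertices that have no path to it into a second terminal. Loops can be subdivided. We use the following result of [DGK17]. Suppose that there is a nonnegative integer flow of value 1 from the origin to one terminal such that, at each nonterminal vertex, the flow of the first arc exceeds that of the second by 0 or 1. Then the token reaches that terminal.

**Proposition 12:** ARRIVAL on $n$ vertices can be solved with $O(n^4\log n)$ arithmetic operations on integers of polynomial length.

**Proof:** Let $n$ be the number of nonterminal vertices after the above modifications. Set $H=2^{n+2}$, $\epsilon=1/(4H)$, and $\tau(p)=\lfloor Hp\rfloor$. Give the two arcs leaving $i$ the laws $\lceil\tau(p_i)/2\rceil$ and $\lfloor\tau(p_i)/2\rfloor$. The origin has supply 1, and all other supplies are zero. Here $N$, $A$, and $L$ are $O(n)$, so Prop. 8 gives an $\epsilon$-equilibrium with integer flows within the stated bound.

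The function $\tau$ takes at most two consecutive values on $[p_i-\epsilon,p_i+\epsilon]$, and only one of the two laws changes between them. Thus the flow of the first arc exceeds that of the second by 0 or 1.

A vertex with price 0 has no outflow, so by (1) no surplus is negative. The surpluses are integers that add up to 1, so exactly one vertex has surplus 1 and the others have surplus 0. In particular, the inflow of each terminal is at most 1.

If a vertex has an arc to a vertex with inflow at most $b$, then its outflow is at most $2b+1$, and its inflow is at most $2b+2$. By induction on the distance to a terminal, every outflow is less than $3\cdot2^n$. A nonterminal vertex with price 1 would have outflow at least $H-1\ge3\cdot2^n$. Hence, by (1), the vertex with surplus 1 is a terminal, and it is the one that the token reaches. **Q.E.D.**

## REFERENCES

[ABR19] Arunachaleswaran, E. R., Barman, S., and Rathi, N., "Fully Polynomial-Time Approximation Schemes for Fair Rent Division," Proceedings of SODA, 2019; arXiv:1807.04163.

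[AJM10] Alaei, S., Jain, K., and Malekian, A., "Competitive Equilibria in Two Sided Matching Markets with Non-transferable Utilities," arXiv:1006.4696, 2010.

[Ber79] Bertsekas, D. P., "A Distributed Algorithm for the Assignment Problem," Laboratory for Information and Decision Systems Working Paper, M.I.T., 1979.

[Ber92] Bertsekas, D. P., "An Auction/Sequential Shortest Path Algorithm for the Min Cost Flow Problem," Laboratory for Information and Decision Systems Report P-2146, M.I.T., 1992.

[BiK66] Birkhoff, G., and Kellogg, R. B., "Solution of Equilibrium Equations in Thermal Networks," Proceedings of the Symposium on Generalized Networks, Polytechnic Press, Brooklyn, 1966.

[BPT98] Bertsekas, D. P., Polymenakos, L. C., and Tseng, P., "$\epsilon$-Relaxation and Auction Methods for Separable Convex Cost Network Flow Problems," in Network Optimization, Pardalos, P. M., Hearn, D. W., and Hager, W. W. (eds.), Springer-Verlag, 1998, pp. 103-126.

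[Cla95] Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," Journal of the ACM, Vol. 42, 1995, pp. 488-499.

[DeG85] Demange, G., and Gale, D., "The Strategy Structure of Two-Sided Matching Markets," Econometrica, Vol. 53, 1985, pp. 873-888.

[DeM10] Dean, B. C., and Munshi, S., "Faster Algorithms for Stable Allocation Problems," Algorithmica, Vol. 58, 2010, pp. 59-81.

[DGK17] Dohrau, J., Gärtner, B., Kohler, M., Matoušek, J., and Welzl, E., "ARRIVAL: A Zero-Player Graph Game in NP ∩ coNP," in A Journey Through Discrete Mathematics, Springer, 2017, pp. 367-374.

[FaK26a] Fan, C., and Kim, J., "A Polynomial-Time Algorithm for ARRIVAL," arXiv:2611.33785, 2026.

[FaK26b] Fan, C., and Kim, J., "Polynomial-Time Fixed-Point Computation in Every Fixed $\ell_p$ Norm," arXiv:2612.20066, 2026.

[Fix26] "Computing Fixed Points of $\ell_1$-Contractions in Polynomial Time," arXiv:2612.23939, 2026.

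[GoT90] Goldberg, A. V., and Tarjan, R. E., "Finding Minimum-Cost Circulations by Successive Approximation," Mathematics of Operations Research, Vol. 15, 1990, pp. 430-466.

[GSV22] Galichon, A., Samuelson, L., and Vernet, L., "The Existence of Equilibrium Flows," arXiv:2209.04426, 2022.

[HLS26] Haslebacher, S., Lill, J., Schnider, P., and Weber, S., "Query-Efficient Fixpoints of $\ell_p$-Contractions," arXiv:2503.16089, revised 2026.

[KaM97] Karzanov, A. V., and McCormick, S. T., "Polynomial Methods for Separable Convex Optimization in Unimodular Linear Spaces with Applications," SIAM Journal on Computing, Vol. 26, 1997, pp. 1245-1275.

[LiW94] Littlestone, N., and Warmuth, M. K., "The Weighted Majority Algorithm," Information and Computation, Vol. 108, 1994, pp. 212-261.

[Por69] Porsching, T. A., "Jacobi and Gauss-Seidel Methods for Nonlinear Network Problems," SIAM Journal on Numerical Analysis, Vol. 6, 1969, pp. 437-449.

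[Rhe70] Rheinboldt, W. C., "On M-Functions and Their Application to Nonlinear Gauss-Seidel Iterations and to Network Flows," Journal of Mathematical Analysis and Applications, Vol. 32, 1970, pp. 274-307.

[SlT83] Sleator, D. D., and Tarjan, R. E., "A Data Structure for Dynamic Trees," Journal of Computer and System Sciences, Vol. 26, 1983, pp. 362-391.
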